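# A Circle Rotation Gives the Worst-Case $\mathcal H_\infty$ Switching of Almost Periodic Piecewise Linear Systems with Short Windows and a Single Resonance

Claude

*Autonomous unpublished manuscript*

*Abstract*—In an almost periodic piecewise linear system (APPLS), every switch occurs at an unknown instant inside a periodically repeated window. Existing methods bound the $\mathcal H_\infty$ performance of such a system but do not identify the switching times that determine it. This study identifies them, in any state dimension. The windows are assumed to be sufficiently short, and the nominal periodic system is assumed to be stable and reachable, with a single resonance that satisfies two nondegeneracy conditions. It is proved that a worst case exists in which every switch lies at an end of its window, and that on each finite horizon the ends are selected by a rigid rotation of a circle. The $\mathcal H_\infty$ gain can then be computed to accuracy $\epsilon$ from polynomially many finite-horizon problems in $1/\epsilon$, for a fixed system. Its first-order dependence on the window width is also found explicitly. When the resonance angle is an irrational multiple of $\pi$ and one switching form is indefinite, two further results hold. There are arbitrarily short windows for which no periodic switching is a worst case, and clock-dependent quadratic storage functions are conservative already at first order.

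## I. INTRODUCTION

Machines that repeat a fixed sequence of operations are often described by periodic piecewise linear systems (PPLSs) [1]. In practice, each change of mode takes place only within some tolerance of its scheduled time. The resulting model is called an almost periodic piecewise linear system (APPLS) [2]. One example is roll-to-roll (R2R) dry transfer of patterned materials, where register errors displace the boundaries between sections of the web [3]. The designer of such a process needs to know which sequence of timing errors is the most harmful, and how much disturbance rejection a given tolerance costs.

Previous work on APPLSs gives sufficient conditions. Stability was treated in [2], and a weighted $\mathcal H_\infty$ bound with a synthesis algorithm was obtained in [3]. For general switched linear systems, variational conditions on the worst switching law are available [4], and finiteness of the $\mathcal L_2$ gain has been characterized [5]. Path-dependent matrix inequalities are asymptotically exact for finitely many discrete-time modes, but their number grows exponentially with the path length [6]. Some restriction is needed for an efficient exact analysis, since even the growth rate of matrix products is NP-hard to approximate [7].

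This study determines the structure of the worst case for the unweighted gain. It covers a fixed linear controller, sufficiently short windows, and a nominal system with a single nondegenerate resonance (Assumptions 1–3). The norm-bounded modeling uncertainty of [3] is not included. Theorem 1 shows that a worst-case sequence of timing errors is generated by a circle rotation, and gives conditions under which it cannot be periodic. Theorem 2 uses this structure to replace a search over a continuum of sequences by a search of polynomial size. Theorem 3 gives the first-order cost of the tolerance and a lower bound on the conservatism of quadratic storage functions.

The closest earlier results concern the joint spectral radius. For special pairs of $2\times2$ matrices, the fastest growing products are Sturmian and may fail to be periodic [8]–[10]. The present result concerns an input-output gain, and it requires neither a planar state nor positivity. Its proof borrows order preservation from Aubry and Le Daeron [11], the idea of a Lipschitz graph of extremals from Mather [12], available storage from Willems [13], and two localization arguments from spectral theory [14]. The main new step is Lemma 5. It shows that extremal trajectories stay much farther from a change of switching decision than the size of the jump that such a change causes. The discontinuous worst-case dynamics therefore behave as a Lipschitz-small perturbation of a linear map.

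**Notation:** The Euclidean norm and inner product are $|\cdot|$ and $x\cdot p$. For a quadratic form $q$, the associated symmetric bilinear form is $q(\cdot,\cdot)$. An arc of $\mathbb R/\mathbb Z$ is any connected subset, including the empty set and the whole circle.

## II. PROBLEM FORMULATION

### A. The closed-loop APPLS

Let $0<t_1<\dots<t_S<T$. In the nominal PPLS, mode $i$ has data $M_i=(A_i,B_i,C_i)$. It is replaced by mode $i+1$ at the times $kT+t_i$, $k\in\mathbb Z$, where $M_{S+1}=M_1$.

Fix weights $\mu_i>0$ and a tolerance $\delta\ge0$. Window $(k,i)$ is the closed interval with center $kT+t_i$ and half-width $\mu_i\delta$. A *pattern* is an array $s=(s_{k,i})$ with entries in $[-1,1]$. It places switch $(k,i)$ at the time $kT+t_i+\mu_i\delta s_{k,i}$. The system is

$$\dot x=A(t)x+B(t)w,\qquad z=C(t)x,\qquad x\in\mathbb R^n. \tag{1}$$

Outside the windows, the data are nominal. Inside window $(k,i)$, they equal $M_i^-$ before the switch and $M_i^+$ after it. The simplest case is $M_i^-=M_i$ and $M_i^+=M_{i+1}$. Allowing other values covers the controller of [3], which uses a separate gain in each window.

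Let $G_s$ be the map $w\mapsto z$ on $\mathcal L_2(\mathbb R)$, and define

$$\gamma(s)=\|G_s\|,\qquad \gamma_\delta=\sup_s\gamma(s). \tag{2}$$

By causality and shift invariance, $\gamma_\delta$ is also the worst-case gain on $[0,\infty)$ from a zero initial state. A pattern with $\gamma(s)=\gamma_\delta$ is called *worst-case*.

### B. The nominal resonance

For data $M=(A,B,C)$ and a level $\gamma>0$, put

$$h_M(x,p)=|Cx|^2+2p\cdot Ax+\gamma^{-2}|B^Tp|^2 .$$

The corresponding Hamiltonian system for $\xi=(x,p)$ is

$$\dot x=Ax+Bw,\qquad \dot p=-C^TCx-A^Tp,\qquad w=\gamma^{-2}B^Tp. \tag{3}$$

Let $\Psi$ be its transition matrix over $[0,T]$ for the nominal PPLS at level $\gamma_0$.

**Assumption 1:** The nominal PPLS is exponentially stable, every state is reachable from zero through $w$, and $\gamma_0>0$.

Under this assumption, $\Psi$ has an eigenvalue on the unit circle (Lemma 1). The next assumption says that there is only one resonance and that it is nondegenerate.

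**Assumption 2:** For some $\omega\in[0,\pi]$, the only eigenvalues of $\Psi$ on the unit circle are $\exp(\pm\mathrm i\omega)$. Each has exactly one Jordan block, of size two.

Let $\mathcal E$ be the space of real bounded solutions $e=(e_x,e_p)$ of the nominal system (3) at level $\gamma_0$, identified with their values at $t=0$. Write $e_w=\gamma_0^{-2}B^Te_p$. By stability, $e_w\equiv0$ only if $e=0$. Give $\mathcal E$ the Euclidean norm

$$|e|^2=\lim_{L\to\infty}\frac1L\int_0^{LT}|e_w|^2dt .$$

If $\omega\in\{0,\pi\}$, then $\mathcal E$ is a line. Otherwise it is a plane on which $\Psi$ acts as the rotation by $\omega$. Define, at level $\gamma_0$,

$$q_i=h_{M_i^-}-h_{M_i^+},\qquad r_i=h_{M_i^-}+h_{M_i^+}-h_{M_i}-h_{M_{i+1}} . \tag{4}$$

Their restrictions to $\mathcal E$ are $\bar q_i(e)=q_i(e(t_i))$ and $\bar r_i(e)=r_i(e(t_i))$. The *switching form* $\bar q_i$ measures what the disturbance gains when switch $i$ is late. The form $\bar r_i$ vanishes in the simplest case above.

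**Assumption 3:** Every $\bar q_i$ is a nondegenerate quadratic form on $\mathcal E$.

All three assumptions can be checked from the nominal PPLS and the window data.

## III. PERFORMANCE ANALYSIS

### A. The worst-case pattern

**Definition 1:** A *rotation pattern* with angle $\vartheta$ is a pattern for which there are arcs $I_1,\dots,I_S\subset\mathbb R/\mathbb Z$ such that

$$s_{k,i}=\begin{cases}+1,& k\vartheta\in I_i,\\-1,& k\vartheta\notin I_i.\end{cases} \tag{5}$$

A *rotation word* of length $N$ consists of $N$ consecutive periods of such a pattern.

**Theorem 1:** Under Assumptions 1–3, there is $\delta_0>0$ such that the following statements hold for $0<\delta<\delta_0$.

(a) If every $\bar q_i$ is definite, as is the case for $\omega\in\{0,\pi\}$, then the constant pattern $s_{k,i}=\operatorname{sign}\bar q_i$ is worst-case.

(b) If $0<\omega<\pi$, there is a continuous function $\rho$ on $(0,\delta_0)$, with $\rho(\delta)\to\omega/\pi$ as $\delta\to0$, and for each $\delta$ there is a worst-case pattern with the following properties.

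- If $\rho(\delta)$ is irrational, it is a rotation pattern with angle $\rho(\delta)$.
- If $\rho(\delta)$ is rational with denominator $L$, it is $L$-periodic for large positive $k$ and for large negative $k$. Any $N$ consecutive periods form a rotation word with angle within $1/N$ of $\rho(\delta)$.

Every periodic worst-case pattern also has these properties.

(c) Suppose that $\omega/\pi$ is irrational and some $\bar q_i$ is indefinite. Then no periodic pattern is worst-case when $\rho(\delta)$ is irrational. This occurs for uncountably many $\delta$ in every interval $(0,\delta_1)$.

**Proof:** See Appendix.

**Remark 1:** Theorem 1 is exact at each fixed $\delta<\delta_0$. In case (a), the gain of the APPLS equals the gain of one PPLS. In case (c), every periodic test strictly underestimates the gain. The proof does not supply a numerical value of $\delta_0$.

### B. Computing the gain

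Let $\Gamma_N$ be the largest gain on $[0,NT]$, from a zero initial state, over all rotation words of length $N$.

**Theorem 2:** Under Assumptions 1–3, there is a constant $K$ such that, for $0<\delta<\delta_0$ and $N\ge3$,

$$\Gamma_N^2\le\gamma_\delta^2\le\Gamma_N^2+K/N^2 . \tag{6}$$

There are $O(N^{2S+2})$ rotation words of length $N$. All of them are obtained from rational angles with denominator less than $2N$.

**Proof:** See Appendix.

**Remark 2:** Each finite-horizon gain is found by bisection on a Riccati differential equation. For a fixed system, accuracy $\epsilon$ therefore requires $O(\epsilon^{-(S+1)})$ such computations. By comparison, there are $2^{SN}$ words of length $N$ with entries $\pm1$.

### C. The cost of the tolerance

A time is called *free* if it is not interior to a window. Write $\ell(x,w)=|Cx|^2-\gamma^2|w|^2$.

**Definition 2:** A *storage function* at level $\gamma$ is a $T$-periodic family of functions $V_t$, indexed by the free times. Each $V_t$ is nonnegative, convex, even and homogeneous of degree two. For all patterns, all trajectories of (1) and all free times $a<b$, it is required that

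$$V_a(x(a))\ge\int_a^b\ell(x,w)\,dt+V_b(x(b)). \tag{7}$$

When $\mathcal E$ is a plane, let $\alpha_i\pm\beta_i$, with $\beta_i\ge0$, be the eigenvalues of $\bar q_i$. Let $\nu_i$ be half the trace of $\bar r_i$.

**Theorem 3:** Let Assumptions 1–3 hold.

(a) As $\delta\to0$, $\gamma_\delta^2=\gamma_0^2+\kappa\delta+o(\delta)$, where

$$\kappa=\max_{e\in\mathcal E,\ |e|=1}\ \lim_{L\to\infty}\frac1L\sum_{k=0}^{L-1}\sum_{i=1}^S\mu_i\Big[\bar r_i(\Psi^ke)+|\bar q_i(\Psi^ke)|\Big]. \tag{8}$$

If $\omega/\pi$ is irrational, then $\kappa=\sum_i\mu_i[\nu_i+m(\alpha_i,\beta_i)]$, where

$$m(\alpha,\beta)=\begin{cases}|\alpha|,&|\alpha|\ge\beta,\\[2pt] \frac2\pi\Big(\sqrt{\beta^2-\alpha^2}+\alpha\arcsin\frac\alpha\beta\Big),&|\alpha|<\beta .\end{cases} \tag{9}$$

(b) Let $0<\omega<\pi$. If a storage function at level $\gamma$ is a quadratic form at every free time, then

$$\gamma^2\ge\gamma_0^2+\kappa_Q\delta-o(\delta),\qquad \kappa_Q=\sum_i\mu_i\big[\nu_i+\max(|\alpha_i|,\beta_i)\big]. \tag{10}$$

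**Proof:** See Appendix.

**Remark 3:** If $|\alpha|<\beta$, then $2\beta/\pi\le m(\alpha,\beta)<\beta$. Hence $\kappa_Q>\kappa$ whenever $\omega/\pi$ is irrational and some $\bar q_i$ is indefinite. The Lyapunov functions in [2], [3] are quadratic forms scheduled by the clock. When such functions are used in (7), no refinement of their time dependence removes this gap.

## IV. CASE STUDY: A RESONATOR WITH TWO STIFFNESS VALUES

An elastic span whose stiffness alternates between two materials provides an analytical example. Take

$$\dot x_1=x_2,\qquad \dot x_2=-(1\pm a)x_1-x_2+w,\qquad z=x_2, \tag{11}$$

with the plus sign in mode 1. Let $S=2$ and $\mu_1=\mu_2=1$, and use the data of the two modes inside the windows. Let $T$ range over a compact interval in $(0,\pi)$, with $t_1/T$ and $t_2/T$ fixed.

### A. Verification of the assumptions

For $a=0$, the system is stable and reachable, and $\gamma_0=1$. In the variables $x$ and $y=p-x$, Eq. (3) becomes

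$$\dot x=Jx+BB^Ty,\qquad \dot y=Jy,\qquad J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.$$

Any nonzero $y$ forces $x$ at resonance. Thus Assumption 2 holds with $\omega=T$, and $\mathcal E$ consists of the solutions $p=x=R(\sin(t+\phi),\cos(t+\phi))$. Their norm is $|e|^2=TR^2/2$.

Assumptions 1 and 2 persist for small $a$. Indeed, $\Psi$ has two eigenvalues near $\exp(\mathrm iT)$, and by Lemma 1(b) one of them is on the unit circle. If it were simple, the symmetry of a symplectic spectrum would keep it on the circle at levels slightly above $\gamma_0$, contrary to Lemma 1(a). It is therefore double. Its geometric multiplicity remains one by semicontinuity of rank, and $\mathcal E$ varies continuously.

Finally, $q_1=-q_2=-4a\,p_2x_1$. As $a\downarrow0$, this gives $\alpha_i=o(a)$ and $\beta_i=4a/T+o(a)$. Both switching forms are nondegenerate and indefinite.

### B. Results and discussion

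For fixed small $a>0$, the angle $\omega$ is a continuous, nonconstant function of $T$. Hence $\omega/\pi$ is irrational for uncountably many periods. For these periods, Theorem 1(c) gives arbitrarily small tolerances at which no periodic pattern is worst-case. Theorem 3 gives

$$\kappa=\frac{16a}{\pi T}+o(a),\qquad \kappa_Q=\frac{8a}{T}+o(a). \tag{12}$$

Quadratic storage functions thus overstate the first-order cost of the tolerance by at least a factor that tends to $\pi/2$ as $a\downarrow0$.

## V. CONCLUSION

For short windows and a single nondegenerate resonance, the worst-case timing errors of an APPLS follow a circle rotation, whatever the state dimension. This structure gives a polynomial approximation scheme for the $\mathcal H_\infty$ gain and shows that periodic tests can miss the worst case. The first-order cost of a timing tolerance is determined explicitly by the nominal resonance. Numerical estimates of $\delta_0$, several simultaneous resonances, and modeling uncertainty remain to be treated.

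## APPENDIX

Throughout, $\delta$ is small. The constants $K,c>0$ may change from line to line and depend only on the system data. The symbols $O(\cdot)$ and $o(\cdot)$ are uniform in the pattern, the time, the trajectory and the storage function. The symbol $o(1)$ refers to $\delta\to0$.

### A. Preliminaries

The one-period transition matrices and the reachability Gramians are $O(\delta)$ perturbations of the nominal ones. Hence (1) is exponentially stable uniformly in $s$, and the kernel of $G_s^*G_s$ is bounded by $K\exp(-c|t-t'|)$. Also, any state $x$ can be reached from zero at any time, within a fixed number of periods, with input norm $O(|x|)$.

Changing $\delta$ to $\delta'$ alters the data on a set of measure $O(|\delta-\delta'|)$ per period. It therefore changes $G_s$ by $O(|\delta-\delta'|^{1/2})$ in norm. Thus $\gamma_\delta$ is continuous in $\delta$, and $\gamma_\delta=\gamma_0+O(\sqrt\delta)$.

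**Lemma 1:** (a) If (3), with pattern $s$ and level $\gamma$, has a nonzero solution of polynomial growth, then $\gamma\le\gamma(s)$.

(b) If $s$ is periodic and $\gamma=\gamma(s)>0$, then the monodromy matrix of (3) has an eigenvalue on the unit circle.

**Proof:** (a) By stability, $w\not\equiv0$ and $G_s^*G_sw=\gamma^2w$ pointwise. Put $\psi(t)=\exp(-|t|/N)$. The kernel bound gives

$$\|(G_s^*G_s-\gamma^2)\psi w\|=\|G_s^*G_s(\psi w)-\psi\,G_s^*G_sw\|\le (K/N)\|\psi w\|$$

for large $N$. Hence $\gamma^2$ is in the spectrum of $G_s^*G_s$.

(b) Otherwise (3) has an exponential dichotomy. For every $f\in\mathcal L_2$, the system with $w=\gamma^{-2}(B^Tp+f)$ then has an $\mathcal L_2$ solution. The self-adjoint operator $\gamma^2-G_s^*G_s$ is thus onto, and hence invertible. This contradicts $\gamma=\|G_s\|$. □

A storage function exists at level $\gamma_\delta$. To construct it, let $V_t(x)$ be the supremum of $\int_t^b\ell$ over patterns, inputs and free times $b\ge t$, starting from $x$ [13]. The integral of $\ell$ along a trajectory from zero is nonpositive. Prefixing a trajectory from zero to $x$ therefore shows that $V_t(x)\le K|x|^2$. The function is convex because the integral is convex in $x$ for each fixed input. Inequality (7) holds because patterns can be concatenated at free times.

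The same steering argument bounds every storage function at level $\gamma_\delta$ by $K|x|^2$. Convexity then gives

$$|V_t(x+d)-V_t(x)|\le K|d|(|x|+|d|). \tag{13}$$

Along a solution of (3),

$$\tfrac{d}{dt}(x\cdot p)=-\ell(x,w). \tag{14}$$

Fix a storage function $V$ at level $\gamma_\delta$. By (7) and (14), the quantity $D=V_t(x)-x\cdot p$ is nonincreasing over free times along every solution of (3) at that level.

Fix $\lambda>1$ smaller than the modulus of every eigenvalue of $\Psi$ outside the unit circle. Take it so close to one that $\lambda^{t/T}$ times the uniform decay bound for (1) tends to zero exponentially. An *extremal* is a pattern together with a nonzero solution $\xi$ of (3) at level $\gamma_\delta$ such that $D$ is constant and $\sup_t\lambda^{-|t|/T}|\xi(t)|<\infty$. Nonzero real multiples of extremals are extremals, as are their shifts by whole periods.

**Lemma 2:** (a) There is an extremal of polynomial growth. Its pattern is worst-case.

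(b) Every periodic worst-case pattern is the pattern of an extremal.

(c) For an extremal, or for $\xi=0$, the function

$$R_t(d)=V_t(x(t)+d)-V_t(x(t))-2p(t)\cdot d$$

is nonnegative and satisfies (7) along all trajectories of the same pattern.

**Proof:** (a) Every finite word has a periodic continuation. Hence there are periodic patterns $s^j$ whose gains $\gamma^j$ tend to $\gamma_\delta$. By Lemma 1(b), each has a nonzero real almost periodic solution $\xi^j$ at level $\gamma^j$. Along it, put $m_k=|\xi^j(kT)|^2$. Let $\sigma_k\ge0$ be the slack in (7), at level $\gamma_\delta$, over $[kT,(k+1)T]$. By (14),

$$\sigma_k=D(kT)-D((k+1)T)+\big(\gamma_\delta^2-(\gamma^j)^2\big)\int_{kT}^{(k+1)T}|w|^2dt .$$

The mean of $\sigma_k$ over $k$ is therefore at most $\epsilon_j$ times the positive mean of $m_k$, where $0<\epsilon_j\to0$.

Let $g_k$ be proportional to $(1+k^2)^{-1}$, with sum one. For large $j$, the sequence

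$$2m-g*m-\epsilon_j^{-1/2}\,g*\sigma$$

has positive mean, so one of its terms is positive. Shift that term to $k=0$ and scale so that $m_0=1$. Then $m_k\le2/g_k$ and $\sigma_k\le2\sqrt{\epsilon_j}/g_k$ for all $k$. Along a subsequence, the patterns converge entrywise and the solutions converge locally uniformly. The limit is nonzero, grows polynomially and has zero slack. It is an extremal, and Lemma 1(a) shows that its pattern is worst-case.

(b) Along the almost periodic solution given by Lemma 1(b), the sequence $D(kT)$ is nonincreasing and recurrent. It is therefore constant.

(c) Let $(\eta,v)$ be a trajectory of the same pattern. By (3), the cross term in $\ell(x+\eta,w+v)$ equals $-2\frac d{dt}(p\cdot\eta)$. Subtract the equality in (7) for $(x,w)$ from the inequality for $(x+\eta,w+v)$. The result is (7) for $R$ along $(\eta,v)$.

Taking $v=0$ gives $R_a(\eta(a))\ge R_b(\eta(b))$. The right side tends to zero as $b\to\infty$, by (13) and the choice of $\lambda$. □

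### B. Storage along the resonance

**Lemma 3:** Let $\gamma=\gamma_0+O(\sqrt\delta)$. Let $R_t\ge0$, with $R_t(0)=0$, satisfy (7) at level $\gamma$ along all trajectories of one pattern. There is a function $\varepsilon=\varepsilon(\delta)\ge\delta$, tending to zero and independent of $R$, such that

$$\big|R_t(e_x+d)-e_x\cdot e_p-2e_p\cdot d\big|\le\varepsilon|e|^2+K|d|^2 \tag{15}$$

for all free $t$, all $e\in\mathcal E$ and all $d\in\mathbb R^n$. Here $e_x$ and $e_p$ are evaluated at $t$. For $\delta=0$, one may take $\varepsilon=0$.

**Proof:** First consider the nominal system at level $\gamma_0$. Let $\chi$ be an affine function of time, and let $\dot y=Ay+Bv-\dot\chi e_x$. Then $(\chi e_x+y,\ \chi e_w+v)$ is a trajectory. Differentiation using (3) gives

$$\ell(\chi e_x+y,\chi e_w+v)+\tfrac d{dt}\big(\chi^2e_x\cdot e_p+2\chi e_p\cdot y\big)=\ell(y,v)+2\dot\chi\,e_p\cdot y. \tag{16}$$

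On $[t,t+NT]$, let $\chi$ fall from 1 to 0, and take $y(t)=d$ and $v=0$. On $[t-NT,t]$, let $\chi$ rise from 0 to 1, and take $y(t-NT)=0$. On this second interval, choose $v$ on a fixed number of final periods so that $y(t)=d$.

In both cases, stability and reachability give $\|y\|^2+\|v\|^2\le K(|d|^2+|e|^2/N)$. The integral of the right side of (16) has a bound of the same form. Thus there is a trajectory starting at $e_x+d$, and another running from zero to $e_x+d$, whose integrals of $\ell$ are, respectively,

$$\pm(e_x\cdot e_p+2e_p\cdot d)+O(|d|^2+|e|^2/N).$$

Now fix $N$ and apply the same inputs to the actual system at level $\gamma$. Use reachability to remove the endpoint error of the second trajectory. Both integrals change by $o(1)(|e|^2+|d|^2)$. Inequality (7) and $R\ge0$ give the lower bound in (15) from the first trajectory. Inequality (7) and $R(0)=0$ give the upper bound from the second. Choosing $N$ large and then $\delta$ small proves the claim. □

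For $\delta=0$, the storage function constructed above is a quadratic form $x\cdot P(t)x$. The matrix $P$ is the bounded monotone limit of the finite-horizon Riccati solutions. It therefore satisfies the nominal Riccati equation $x\cdot\dot Px+h(x,Px)=0$. Lemma 3 shows that

$$P(t)e_x(t)=e_p(t),\qquad e\in\mathcal E. \tag{17}$$

Let $\Omega(\xi,\xi')=x\cdot p'-p\cdot x'$. This form is preserved by the transition matrices of (3). By (17), it vanishes on $\mathcal E\times\mathcal E$. The stable and unstable subspaces $\mathcal S,\mathcal U$ of $\Psi$ are also $\Omega$-orthogonal to $\mathcal E$. By Assumption 2, the space $\mathcal E\oplus\mathcal S\oplus\mathcal U$ has dimension $2n-\dim\mathcal E$. It is therefore exactly the $\Omega$-orthogonal complement of $\mathcal E$.

### C. Comparing two extremals

**Lemma 4:** Let each of $\xi,\xi'$ be an extremal for $V$ or zero, and put $\Delta_k=\xi'(kT)-\xi(kT)$. If $\Delta_{k+1}=\Psi\Delta_k+o(1)|\Delta_k|$ for all $k$, then $\operatorname{dist}(\Delta_k,\mathcal E)=o(1)|\Delta_k|$ for all $k$.

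**Proof:** Write $\Delta_k=(d,d_p)$. At time $kT$, the functions $R,R'$ of Lemma 2(c) satisfy

$$R(d+e_x)=R(d)+2d_p\cdot e_x+R'(e_x).$$

Applying (15) to the three remainders gives $|\Omega(\Delta_k,e(kT))|\le\varepsilon|e|^2+K|d|^2$. Rescaling $e$ yields

$$|\Omega(\Delta_k,e(kT))|\le K\sqrt\varepsilon\,|\Delta_k||e| .$$

Hence $\Delta_k$ is within $o(1)|\Delta_k|$ of $\mathcal E\oplus\mathcal S\oplus\mathcal U$.

It remains to bound the components in $\mathcal S$ and $\mathcal U$. Choose norms in which $\Psi$ expands $\mathcal U$ by at least $\lambda_1>\lambda$ and has norm at most $\lambda_2<\lambda_1$ on the complementary spectral subspace. Let $u_k$ and $v_k$ be the norms of the two components of $\Delta_k$. For some $\theta=o(1)$,

$$u_{k+1}\ge\lambda_1u_k-\theta(u_k+v_k),\qquad v_{k+1}\le\lambda_2v_k+\theta(u_k+v_k).$$

Suppose that $u_k>\sqrt\theta\,v_k$. For small $\theta$, this inequality persists at all later steps, and $u_k$ grows at a rate exceeding $\lambda$. That contradicts the growth bound on extremals. Thus $u_k=o(1)|\Delta_k|$. The same argument in reverse time bounds the component in $\mathcal S$. □

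The hypothesis of Lemma 4 holds when one of the two solutions is zero, because every one-period transition matrix of (3) equals $\Psi+o(1)$. Each extremal therefore stays within relative distance $o(1)$ of $\mathcal E$. To compare two extremals, the effect of different switching decisions must be controlled.

**Lemma 5:** Let $a$ be the left end of window $(k,i)$, and let $q$ denote $q_i$ evaluated at level $\gamma_\delta$. Every extremal satisfies

$$s_{k,i}\in\{-1,1\},\qquad s_{k,i}\,q(\xi(a))\ge\frac{c\,\delta}{\varepsilon}\,|\xi(a)|^2 . \tag{18}$$

**Proof:** Let the window be $[a,b]$, and write $\xi_a=\xi(a)$. Move the switch by any amount $u$ that keeps it in the window. Let $\Phi$ and $\Phi'$ be the transition matrices of (3) across the window before and after this move. Then

$$\Phi=I+O(\delta),\qquad \Phi'-\Phi=uX+O(\delta|u|).$$

Here $X$ is the difference between the matrices of (3) for $M_i^-$ and $M_i^+$. It satisfies $\Omega(\zeta,X\zeta')=-q(\zeta,\zeta')$.

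For $e\in\mathcal E$, follow the modified system from $\xi_a+e(a)$. Write this solution as $\xi+\zeta$. At the right end of the window,

$$\zeta(b)=\Phi e(a)+f=e(b)+f',$$

where

$$f=(\Phi'-\Phi)(\xi_a+e(a)),\qquad f'=uX\xi_a+O(\delta|u||\xi_a|+\delta|e|).$$

Let $\tilde D$ be the quantity $D$ for the modified solution. At the two ends of the window, the definition of $R$ gives

$$\tilde D=D+R(\zeta_x)-\zeta_x\cdot\zeta_p-\Omega(\xi,\zeta).$$

By (15), the expression $R(\zeta_x)-\zeta_x\cdot\zeta_p$ equals $O(\varepsilon|e|^2)$ at $a$. At $b$, it equals $-\Omega(e(b),f')+O(\varepsilon|e|^2+|f'|^2)$.

Now $D$ is constant, $\tilde D$ is nonincreasing, and $\Omega(\xi(b),\Phi e(a))=\Omega(\xi_a,e(a))$. Consequently,

$$\begin{aligned}0&\ge-\Omega(e(b),f')-\Omega(\xi(b),f)+O(\varepsilon|e|^2+|f'|^2)\\&=u\,q(\xi_a)+2u\,q(\xi_a,e(a))+O\big(\varepsilon|e|^2+\delta|u||\xi_a|^2\big).\end{aligned} \tag{19}$$

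The vector $\xi_a$ is within $o(1)|\xi_a|$ of the value of a bounded nominal solution. By Assumption 3, the linear functional $e\mapsto q(\xi_a,e(a))$ therefore has norm at least $c|\xi_a|$. Optimizing (19) over $e$ gives

$$u\,q(\xi_a)\le\Big(K\delta|u|-\frac c\varepsilon u^2\Big)|\xi_a|^2 . \tag{20}$$

Suppose that $s_{k,i}\ge0$. Then $u=-\mu_i\delta$ is admissible. For small $\varepsilon$, Eq. (20) gives $q(\xi_a)\ge(c\delta/\varepsilon)|\xi_a|^2$, with a smaller $c$. If $s_{k,i}<1$, some $u>0$ is also admissible, and (20) gives $q(\xi_a)\le K\delta|\xi_a|^2$. These bounds contradict each other, so $s_{k,i}=1$. The case $s_{k,i}<0$ is symmetric. □

Let $\Pi$ be a fixed linear projection of $\mathbb R^{2n}$ onto $\mathcal E$.

**Lemma 6:** Let $\Delta$ be any real linear combination of two extremals for $V$, and put $e=\Pi\Delta(kT)$. For all free $t\in[kT,(k+1)T]$,

$$\Delta(t)=e(t-kT)+o(1)|e| . \tag{21}$$

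**Proof:** After scaling, write $\Delta=\xi'-\xi$. The case in which one term vanishes was treated above. Where the two patterns agree, $\Delta$ solves (3).

Suppose that they disagree in a window with left end $a$. By (18), the numbers $q(\xi(a))$ and $q(\xi'(a))$ have opposite signs, and at time $a$,

$$\frac{c\delta}\varepsilon\big(|\xi|^2+|\xi'|^2\big)\le|q(\xi')-q(\xi)|\le K|\Delta|\,(|\xi|+|\xi'|).$$

Thus $\delta(|\xi|+|\xi'|)\le K\varepsilon|\Delta|$. Across the window, $\Delta$ changes by $O(\delta)(|\xi|+|\xi'|)$, which is $O(\varepsilon)|\Delta|$.

Over one period, $\Delta$ therefore follows the nominal system (3) with relative error $o(1)$. Lemma 4 applies and gives (21). □

### D. Proof of Theorem 1

*Part (a).* By Lemmas 5 and 6, every extremal has $s_{k,i}=\operatorname{sign}\bar q_i$ whenever $\bar q_i$ is definite. Lemma 2(a) completes this part.

*Order of the directions.* Let $0<\omega<\pi$. For an extremal, put $y_k=\Pi\xi(kT)$, which is nonzero. Let $\pi\phi_k$ be its polar angle in $\mathcal E$, with the lift chosen so that

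$$\phi_{k+1}-\phi_k=\omega/\pi+o(1).$$

Take a second extremal, with corresponding $y'_k$ and $\phi'_k$. Apply Lemma 6 to all linear combinations of the two. If $y_k,y_k'$ are dependent, the corresponding combination vanishes at all periods. Otherwise, the linear map sending $(y_k,y'_k)$ to $(y_{k+1},y'_{k+1})$ is within $o(1)$ of a rotation, so its determinant is positive.

In either case, the sign of $\sin\pi(\phi_k'-\phi_k)$ is independent of $k$. The difference $\phi'_k-\phi_k$ changes by $o(1)$ per step. Hence

$$\operatorname{sign}(\phi'_k-\phi_k-m)\ \text{ is independent of }k,\qquad m\in\mathbb Z. \tag{22}$$

Apply (22) to an extremal and its own shifts. For fixed $l$, the numbers $\phi_{k+l}-\phi_k$ then lie in one closed interval between consecutive integers. The sequence $\phi_l-\phi_0$ is thus additive up to an error of one, and $\rho=\lim\phi_l/l$ exists. Averaging over $k$ gives

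$$|\phi_{k+l}-\phi_k-l\rho|\le1, \tag{23}$$

$$\operatorname{sign}(\phi_{k+l}-\phi_k-m)=\operatorname{sign}(l\rho-m)\quad\text{if }l\rho\ne m. \tag{24}$$

By (22), all extremals for $V$ have the same $\rho$, and $\rho=\omega/\pi+o(1)$.

The number $\rho$ is also independent of $V$. Given two storage functions, Lemma 2(a) supplies an extremal for their average. The two nonincreasing quantities $D$ have a constant sum along it. It is therefore an extremal for both.

*The switching arcs.* Normalize extremals so that $|y_0|=1$, and let $a$ be the left end of window $(0,i)$. Lemma 6 gives $q(\xi(a))=\bar q_i(y_0)+o(1)$. For two extremals, apply Lemma 6 to their sum and their difference. This gives

$$q(\xi'(a))-q(\xi(a))=\bar q_i(y_0')-\bar q_i(y_0)+o(1)|y_0'-y_0| .$$

If $\bar q_i$ is indefinite, it has exactly two zeros as a function of $\phi\in\mathbb R/\mathbb Z$, and both are simple. Among extremals with direction near either zero, $q(\xi(a))$ is therefore strictly monotone in the direction. Elsewhere it has the sign of $\bar q_i$. By (18) and shift invariance, there is an arc $J_i$ such that every extremal satisfies

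$$s_{k,i}=+1\iff\phi_k\in J_i\pmod1 . \tag{25}$$

For definite $\bar q_i$, this holds with an empty or full arc.

*Part (b).* If $\rho$ is irrational, Eq. (24) shows that the points $\phi_k$ have the same cyclic order as the points $k\rho$. Hence (25) gives (5) with $\vartheta=\rho$.

Suppose that $\rho=m_0/L$ in lowest terms. By (22), the sign $\sigma\in\{-1,0,1\}$ of $\phi_{k+L}-\phi_k-m_0$ is independent of $k$. Put $\vartheta=\rho+\sigma/(LN)$. Together with (24), this gives

$$\operatorname{sign}(\phi_{k+l}-\phi_k-m)=\operatorname{sign}(l\vartheta-m),\qquad |l|<N,\quad m\in\mathbb Z.$$

Any $N$ consecutive periods therefore form a rotation word with angle $\vartheta$. Moreover, $\phi_{k+jL}-jm_0$ is monotone in $j$ and bounded by (23). Its membership in $J_i$ is eventually constant in each direction. This proves the stated eventual periodicity. Parts (a) and (b) of Lemma 2 now give all the assertions about patterns.

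For continuity, let $\delta_j\to\delta\in(0,\delta_0)$, and choose a storage function and a normalized extremal for each $j$. By (13), a subsequence of the functions $V_0$ converges locally uniformly. The limit satisfies (7) over whole periods at level $\gamma_\delta$. Extend it to the other free times by maximizing the integral of $\ell$ up to the end of the current period, plus $V_0$ at that end. This gives a storage function.

Lemma 6 gives the uniform bound $|\xi(t)|\le K\lambda^{|t|/T}|\xi(0)|$. A further subsequence of the extremals therefore converges to an extremal for the limit storage function. Passing to the limit in (23) shows that $\rho(\delta_j)\to\rho(\delta)$ along this subsequence. Since the original sequence was arbitrary, $\rho$ is continuous.

*Part (c).* Because $\omega/\pi$ is irrational, there is $N_0$ such that any $N_0$ consecutive points of the nominal rotation include points well inside both sign regions of $\bar q_i$. After decreasing $\delta_0$, the same holds for the points $\phi_k$. Both values of $s_{k,i}$ thus occur infinitely often along every extremal.

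If $\rho(\delta)$ is irrational, the arc $I_i$ and its complement consequently have nonempty interiors. For each $L\ge1$, the points $kL\rho$ are dense. The sequence $s_{kL,i}$ is therefore nonconstant, and no extremal pattern is periodic. Lemma 2(b) excludes periodic worst-case patterns.

Finally, on $(0,\delta_1)$ the continuous function $\rho$ either equals the irrational constant $\omega/\pi$ or has a nontrivial interval in its range. In both cases it is irrational at uncountably many points. □

### E. Proof of Theorem 2

The lower bound holds because rotation words are admissible. For the upper bound, take the worst-case pattern of Theorem 1, and put $L=\lfloor N/3\rfloor$. Define

$$\chi_j(t)=\cos\frac{\pi(t-jLT)}{2LT}\quad\text{for }|t-jLT|\le LT,$$

and let $\chi_j=0$ elsewhere. Then $\sum_j\chi_j^2=1$ and

$$0\le1-\sum_j\chi_j(t)\chi_j(t')=\tfrac12\sum_j\big(\chi_j(t)-\chi_j(t')\big)^2\le K|t-t'|^2/L^2 .$$

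The kernel bound for $G_s^*G_s$ gives the localization estimate [14]

$$\|G_sw\|^2\le\sum_j\|G_s\chi_jw\|^2+KL^{-2}\|w\|^2 .$$

Each input $\chi_jw$ occupies $2L$ periods. Truncating its response $N$ periods after the input begins loses at most $K\exp(-cL)\|\chi_jw\|^2$. These $N$ periods form a rotation word. Summing over $j$ proves (6).

The cyclic order of $0,\vartheta,\dots,(N-1)\vartheta$, including coincidences, changes only at fractions with denominator less than $N$. It suffices to use these fractions and the mediants of neighboring ones. There are $O(N^2)$ such angles, and their denominators are less than $2N$. For each angle, an arc can select $O(N^2)$ subsets of the $N$ points. Choosing $S$ arcs gives $O(N^{2S+2})$ words. □

### F. Proof of Theorem 3

Completing the square with the nominal Riccati solution gives, along any trajectory of (1),

$$\tfrac d{dt}(x\cdot Px)+|z|^2-\gamma_0^2|w|^2=g(t,x)-\gamma_0^2\big|w-\gamma_0^{-2}B^TPx\big|^2 . \tag{26}$$

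Here $g$ is the actual Hamiltonian function minus the nominal one, both evaluated at $(x,Px)$ and at level $\gamma_0$. It vanishes outside the windows. If $x=e_x+o(1)|e|$ on window $(k,i)$, then (4) and (17) give

$$\int_{\text{window}}g\,dt=\mu_i\delta\big[\bar r_i(\Psi^ke)+s_{k,i}\bar q_i(\Psi^ke)\big]+o(\delta)|e|^2 . \tag{27}$$

*Lower bound in (a).* Take a maximizer $e$ in (8), and choose $s_{k,i}=\pm1$ to agree with the sign of $\bar q_i(\Psi^ke)$. Apply the input $w=\gamma_0^{-2}B^Te_p$, using the actual $B$. The bounded response is $x=e_x+O(\delta)$, so the last term in (26) is $O(\delta^2)$.

The mean input energy per period is $1+O(\delta)$. By (7), the mean output energy is at most $\gamma_\delta^2$ times that amount. Averaging (26) and using (27) gives $\gamma_\delta^2-\gamma_0^2\ge\kappa\delta-o(\delta)$.

*Upper bound in (a).* Take an extremal of polynomial growth. By (14) and (26),

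$$(\gamma_\delta^2-\gamma_0^2)|w|^2\le g+\tfrac d{dt}(x\cdot p-x\cdot Px). \tag{28}$$

The averages in (8) converge uniformly on the unit sphere of $\mathcal E$, by periodicity or by equidistribution. The same is true of the averages defining $|e|^2$. Given $\epsilon>0$, fix $L$ large and divide time into blocks of $L$ periods.

On each block, Lemma 6 gives $\xi=e+o(1)|e|$ for some $e\in\mathcal E$. For small $\delta$, it follows from (27) that

$$\int_{\text{block}}g\,dt\le(\kappa+\epsilon)\delta\int_{\text{block}}|w|^2dt,\qquad \sup_{\text{block}}|\xi|^2\le K\int_{\text{block}}|w|^2dt .$$

Integrate (28) over block $j$, multiply by $\exp(-|j|/N)$, and sum over $j$. After summation by parts, the derivative term is $O(1/N)$ times the weighted input energy. Letting $N\to\infty$ gives $\gamma_\delta^2-\gamma_0^2\le(\kappa+\epsilon)\delta$. This proves (8).

If $\omega/\pi$ is irrational, equidistribution replaces the average of $\bar r_i$ by $\nu_i$. It replaces the average of $|\bar q_i|$ by

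$$\frac1{2\pi}\int_0^{2\pi}|\alpha_i+\beta_i\cos\phi|\,d\phi=m(\alpha_i,\beta_i).$$

*Part (b).* Since $\gamma\ge\gamma_\delta$, it suffices to consider $\gamma^2-\gamma_0^2=O(\delta)$. Write $V_t(x)=x\cdot Q(t)x$. Lemma 3, applied to $V$, shows that $Q$ is uniformly bounded and that $Qe_x=e_p+o(1)|e|$. Define a quadratic form on $\mathcal E$ by

$$U_t(e)=e_x(t)\cdot\big(Q(t)-P(t)\big)e_x(t).$$

On an interval $[a,b]$ between windows, Eqs. (7), (14) and (17) give

$$U_a(e)-U_b(e)\ge-(\gamma^2-\gamma_0^2)\int_a^b|e_w|^2dt. \tag{29}$$

Across window $(0,i)=[a,b]$, start from $e_x(a)$ and apply $w=\gamma_0^{-2}B^Te_p$. The final state is $e_x(b)+O(\delta)|e|$. Since $(Q-P)e_x=o(1)|e|$, replacing this state by $e_x(b)$ changes the form $Q-P$ by $o(\delta)|e|^2$. Combine (7), (26) and (27), and choose the better end of the window for the switch. The result is

$$U_a(e)-U_b(e)\ge\mu_i\delta\big[\bar r_i(e)+|\bar q_i(e)|\big]-o(\delta)|e|^2 . \tag{30}$$

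Average (30) over an orthonormal eigenbasis of $\bar q_i$. Its left side becomes half the trace of $U_a-U_b$. Its bracket becomes $\nu_i+\max(|\alpha_i|,\beta_i)$. Take half the trace of (29) as well, and sum over one period.

The left sides cancel, because $U_T=U_0\circ\Psi$ and $\Psi$ is a rotation of $\mathcal E$. Half the trace of the form $e\mapsto\int_0^T|e_w|^2dt$ is one. Therefore

$$0\ge\kappa_Q\delta-(\gamma^2-\gamma_0^2)(1+O(\delta))-o(\delta),$$

which proves (10). □
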